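\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Risk}{{\rm Risk}}
\newcommand{\Bias}{{\rm Bias}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\Law}{{\rm Law}}
\newcommand{\ath}{\operatorname{artanh}}
\newcommand{\tX}{\widetilde X}

\title{How Anonymous Can Look-Alike Clustering Be?\\ A Precise Analysis via Common Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Look-alike clustering hides the sensitive features of each of $n$ users in a cluster of size $m$ and publishes the rest of the record. The number $m$ overstates the protection, because the published part is correlated with the hidden part. We determine how much anonymity the best clustering rule provides, and what it costs in generalization. For every data distribution and every $m$, we characterize the largest effective crowd size up to a polylogarithmic factor in $n$, and show that it is reached by hashing each record separately. For Gaussian data of any dimension the answer is an explicit water-filling formula. For data with many independent coordinates we prove a sharp threshold: the full anonymity level $m$ is attainable when $\log(n/m)$ exceeds an $m$-th order common information between the two parts of a record, and is unattainable below it. These thresholds increase with $m$ to Wyner's common information. Finally, the same threshold governs learning. Above it, fully anonymous data preserves the uniform convergence guarantee of every bounded loss class. Below it, every clustering rule biases the training loss.
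\end{abstract}

\section{Introduction}
Hiding an individual in a group is one of the oldest methods of data protection. A curator divides the users into clusters of size $m$ and discloses certain features only at the level of clusters, so that the release is $m$-anonymous in those features~\cite{Swe02}. The curator may publish the cluster averages, or the unordered list of values in each cluster~\cite{XT06}.

Javanmard and Mirrokni~\cite{JM23} study the first option under the name \emph{look-alike clustering}. They compute the asymptotic risk of linear regression on the anonymized data and find that it is sometimes lower than on the original data. On the privacy side they single out one attack: a party who holds the unordered pool of sensitive vectors uses the non-sensitive features to decide which vector belongs to whom. Their clusters are the components of a Gaussian mixture, inside which the two groups of features are independent. The non-sensitive features are therefore useless to this attacker by assumption.

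For general data, clusters have to be constructed and such independence need not hold. This leaves two questions. How much anonymity can a clustering rule provide against the attack? And does a rule that provides more anonymity have to generalize worse?

We answer both questions, optimizing over all clustering rules, including those that inspect the entire dataset and run in unbounded time. A good cluster should explain the dependence between the hidden and the published part of a record, and a partition into $k=n/m$ clusters has $\log k$ nats per user to spend on this. For large clusters, the amount needed turns out to be the common information introduced by Wyner~\cite{Wyn75}. It is typically much larger than the mutual information.

We close this introduction with the earlier work. The difficulty of finding similar records in high dimension was pointed out in~\cite{Agg05}. Kifer~\cite{Kif09} showed experimentally that correlations can be used to undo shuffling within groups. Database alignment provides sharp thresholds for matching two correlated tables, in terms of mutual information and related quantities~\cite{CMK18,DCK19}; see~\cite{NSX26} for recent work in which the correlation structure is unknown. There the data is shuffled at random, and no curator works against the attacker. The tradeoffs of~\cite{SRP13} concern uncertainty about attributes under general channels, rather than identity under a partition. On the utility side, partitions have been designed to preserve low-order moments~\cite{BSV21}, the data distribution~\cite{WRV17}, or regression estimates from aggregated labels~\cite{JFM24,AMSR24}. We are not aware of an earlier characterization of the optimal partition against a linkage attacker, or of an earlier connection between this problem and common information.

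\subsection{Summary of contributions}
We measure anonymity by the entropy $A$ of the attacker's posterior on which sensitive record belongs to a given user, as in~\cite{SD02}. Thus $e^A\le m$ is the effective size of the crowd.
\begin{itemize}
\item For every distribution, we give a variational formula for the largest $A$, with additive error $O(\log\log n)$ and a universal constant (Theorem~\ref{thm:general}). The formula involves a single record.
\item For Gaussian data with any covariance and in any dimension, we solve the variational problem (Theorem~\ref{thm:gauss}). This includes the proportional regime of~\cite{JM23}.
\item For product distributions, we find the sharp threshold at which the attacker's posterior can be made asymptotically uniform. We do so for each fixed $m\ge2$ and for $m\to\infty$ (Theorem~\ref{thm:threshold}).
\item We show that anonymity implies generalization for every bounded loss class (Proposition~\ref{pro:gen}), and that the two have the same threshold. Beyond the threshold, we compute the exact frontier between anonymity and risk in a Gaussian regression model (Theorem~\ref{thm:frontier}).
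\end{itemize}
Section~\ref{sec:overview} describes the proof ideas, and the appendix contains the proofs.

\section{Model}
There are $n=km$ users, with $m\ge2$. Their records are i.i.d.\ copies of $Z=(X,W)\sim P$, taking values in a product of Polish spaces. Here $X$ collects the sensitive features, and $W$ is everything published in the clear, including the response. Logarithms are natural and $x_+=\max(x,0)$.

\medskip\noindent{\bf The curator.} A curator is any randomized rule that maps the dataset to a partition of the users into $k$ clusters of size $m$. It may depend on $P$. We put the clusters, and the members of each cluster, in uniformly random order, and write $(X_{\ell a},W_{\ell a})$ for member $a$ of cluster $\ell$.

A \emph{hashing curator} is a special case. It gives each user a label computed from her own record, a public codebook and independent coins. It then sorts the users by label and cuts the sorted list into blocks of size $m$.

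\medskip\noindent{\bf The attacker.} Let $\pi_1,\dots,\pi_k$ be independent uniform permutations of $[m]$, and set $\tX_{\ell,\pi_\ell(a)}=X_{\ell a}$. The attacker knows $P$ and the curator's rule, has unbounded computation, and sees
\[
V=(\tX_{\ell a},W_{\ell a})_{\ell\in[k],\,a\in[m]}.
\]
If $X$ is a vector with a non-atomic law, then $V$ is equivalent to the look-alike release together with the pool of sensitive vectors. Indeed, distinct $m$-subsets of the pool almost surely have distinct averages, so the published centers determine the cluster of each vector in the pool.

We define the \emph{anonymity} and the \emph{linkage advantage} by
\[
A=H\big(\pi_1(1)\mid V\big),\qquad
\delta=\E\,\TV\big(\Law(\pi_1(1)\mid V),\,{\rm Unif}[m]\big).
\]
Let $A^*$ be the supremum of $A$ over all curators. A sequence of curators is \emph{fully anonymous} if $\delta\to0$.

\medskip\noindent{\bf The learner.} We identify a model with its loss function $f(x,w)$. Let $\Risk(f)=\E f(X,W)$, and let $\widehat\Risk(f)$ be the empirical risk on the original data. The \emph{look-alike loss} averages over the members of each user's cluster:
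\[
\Risk_L(f)=\frac1{nm}\sum_{\ell=1}^k\sum_{a,b=1}^m f(\tX_{\ell b},W_{\ell a}).
\]
For linear regression it equals the squared loss on cluster centers used in~\cite{JM23}, plus the penalty $\theta_{\rm s}^{\sf T}S\theta_{\rm s}$. Here $\theta_{\rm s}$ is the coefficient vector of $X$, and $S$ is the pooled within-cluster covariance of $X$. So a linear learner needs only the centers and $S$, while a general learner needs the shuffled lists. We put
\begin{equation}\label{eq:bias}
\Bias=\sup_{0\le f\le1}\big|\E\,\Risk_L(f)-\Risk(f)\big|
=\Big(1-\frac1m\Big)\TV\big(\Law(X_{11},W_{12}),P\big).
\end{equation}

Our first lemma treats a cluster whose members are independent.
\begin{lemma}\label{lem:iid}
Draw $s$ i.i.d.\ pairs from a law with mutual information $I$, and shuffle their first components by a uniform permutation $\sigma$. If $V$ denotes the result, then
\[
H(\sigma(1)\mid V)\ge\log s-\min\{I+1,\,2I\}.
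\]
\end{lemma}

In the mixture model of~\cite{JM23}, only the response depends on $X$ inside a cluster, and $I=\frac12\log(1+{\rm SNR}^2)$ for the signal-to-noise ratio defined there. A cluster of size $m$ therefore has effective size at least $m/(1+{\rm SNR}^2)$. Low SNR, where that paper finds improved generalization, is also where anonymity is nearly full.

\section{Main results}
An \emph{auxiliary variable} is a random variable $U$, defined jointly with $Z\sim P$, such that $I(Z;U)<\infty$. Its information densities are
\[
\imath=\log\frac{dP_{Z|U}}{dP}(Z),\qquad
\jmath=\log\frac{dP_{XW|U}}{d(P_{X|U}\otimes P_{W|U})}(X,W),
\]
with $\jmath=+\infty$ on the singular part. Their means are $I(Z;U)$ and $I(X;W\mid U)$. Define
\begin{equation}\label{eq:Phi}
\Phi=\sup_U\ \E\big[\log m-(\imath-\log k)_+-\jmath\big]_+ .
\end{equation}

\begin{theorem}\label{thm:general}{\bf(Optimal anonymity, arbitrary data)}
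There is a universal constant $K$ such that, for every $P$ and every $n=km\ge16$,
\[
|A^*-\Phi|\le K\log\log n .
\]
Moreover, some hashing curator has $A\ge\Phi-K\log\log n$.
\end{theorem}

One can think of $U$ as the description of a cluster. About $ne^{-\imath}$ users fit the description, at most $m$ of them share a cluster, and the attacker rules out all but a fraction $e^{-\jmath}$ of those. The theorem says that no global optimization of the partition improves on this by more than a polylogarithmic factor in $e^A$.

Next, let $(X,W)$ be jointly Gaussian, with canonical correlations $1>\rho_1\ge\rho_2\ge\dots\ge0$. Let $\beta$ be the smallest nonnegative number that satisfies the first relation below, and define $\gamma$ by the second:
\begin{equation}\label{eq:water}
\sum_i(\ath\rho_i-\ath\beta)_+\le\log k,\qquad
\gamma=-\frac12\sum_i\log\big(1-\min(\rho_i,\beta)^2\big).
\end{equation}

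\begin{theorem}\label{thm:gauss}{\bf(Optimal anonymity, Gaussian data)}
Uniformly over the dimensions, the covariance and $m$,
\[
A^*=(\log m-\gamma)_++O\big(\sqrt{\log n}\big).
\]
\end{theorem}

The curve~\eqref{eq:water} is the relaxed Wyner common information computed by Sula and Gastpar~\cite{SG22}. The theorem identifies it as the limit of anonymization. Write $I=I(X;W)$. Since $\gamma$ has slope $-\beta$ as a function of $\log k$, we obtain the following, each up to the error in the theorem.
\begin{enumerate}
\item A random partition gives $A\ge(\log m-I)_+$. The optimal curator does better by lowering the largest correlations to a common level $\beta$, leaving the others untouched.
\item The gain over a random partition is at most $\rho_1\log k$. If the dependence is spread over many weak directions, no clustering algorithm gains more than $o(\log n)$.
\item The loss $\gamma$ vanishes exactly when $\log k\ge\sum_i\ath\rho_i$. This sum is linear in small correlations, whereas $I$ is quadratic.
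\end{enumerate}

\subsection{The threshold for full anonymity}
The error terms above hide the behavior of small clusters, and they do not show when $\delta\to0$. We settle both points in the following regime.

\begin{assumption}\label{ass}
A record consists of $d$ i.i.d.\ pairs of coordinates, whose law $P_0$ is fixed and has finite mutual information $I_0$. We let $d\to\infty$ with $(\log k)/d\to R\in(0,\infty)$. Either $m$ is fixed, or $m\to\infty$, in which case $C_m$ below means $C_\infty$.
\end{assumption}

Any number of further coordinates may be added to $X$ and to $W$, provided the two added blocks are independent of each other and of the rest. The proofs simply ignore them.

Let $\mathcal Q_m$ be the set of laws of $(X_a,W_a)_{a\in[m]}$ that are invariant under permuting the $X$'s and the $W$'s separately, and that satisfy $(X_1,W_1)\sim P_0$. Define
\[
C_m=\inf_{Q\in\mathcal Q_m}\frac{\KL(Q\,\|\,P_0^{\otimes m})}{m-1},\qquad
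C_\infty=\inf\big\{I(X,W;U):\ (X,W)\sim P_0,\ X\perp W\mid U\big\}.
\]
The number $C_\infty$ is Wyner's common information.

\begin{theorem}\label{thm:threshold}{\bf(Sharp threshold, every cluster size)}
Under Assumption~\ref{ass}, the following hold.
\begin{itemize}
\item[(a)] If $R>C_m$, there are curators with $\delta\to0$ and $\Bias\to0$.
\item[(b)] If $R<C_m$, every sequence of curators has $\liminf\delta\ge\liminf\Bias>0$.
\end{itemize}
Furthermore, $I_0\le C_2\le C_3\le\cdots$ and $C_m\to C_\infty$.
\end{theorem}

\begin{example}\label{ex:gauss}
(Gaussian coordinates) If $P_0$ is Gaussian with correlation $\rho\in(0,1)$, then $C_\infty=\ath\rho$. With $s=\big(1+\sqrt{1+4m(m-1)\rho^2}\big)/(2m)$,
\[
C_m=\frac1{2(m-1)}\log\frac{(1-\rho^2)^m}{m^2(s^2-\rho^2)}-\log\frac{m(1-s)}{m-1}.
\]
At $\rho=1/2$ we get $I_0\approx0.144$, $C_2\approx0.240$, $C_{10}\approx0.427$ and $C_\infty\approx0.549$.
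\end{example}

\begin{remark}
Our curators use knowledge of $P$. Their guarantee concerns identity, as does $m$-anonymity itself. It does not limit what a cluster reveals about the attributes its members share. We do not treat the boundary case $R=C_m$.
\end{remark}

\section{When does anonymity cost generalization?}
It is natural to expect that a release which defeats the attacker also hurts the learner. At a fixed cluster size, the implication runs the other way.

\begin{propo}\label{pro:gen}
For every $P$ and every curator, $\Bias\le\delta$. Moreover, for every countable class $\mathcal F$ of losses with values in $[0,1]$,
\[
\E\sup_{f\in\mathcal F}\big|\Risk_L(f)-\Risk(f)\big|
\le\E\sup_{f\in\mathcal F}\big|\widehat\Risk(f)-\Risk(f)\big|+\delta .
\]
\end{propo}

The additive term does not depend on $\mathcal F$. Hence, for $R>C_m$, a single fully anonymous release serves all such classes, linear or not. For $R<C_m$, no curator achieves either goal. In that case the expected look-alike loss misranks two models whose risks differ by a constant: take a nearly maximizing $f$ in~\eqref{eq:bias}, and the constant loss halfway between $\Risk(f)$ and $\E\,\Risk_L(f)$.

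Clusters larger than the threshold allows can still increase $A$, but at a price. We compute the price in the multi-response linear model
\begin{equation}\label{eq:lin}
W=\rho X+\sqrt{1-\rho^2}\,\varepsilon,\qquad X,\varepsilon\sim{\sf N}(0,{\rm Id}_d)\text{ independent}.
\end{equation}
Let $B_L$ minimize the expected look-alike loss for $f_B(x,w)=\|w-Bx\|^2$. Its excess risk per response on a new record is $\mathcal E=\|B_L-\rho\,{\rm Id}\|_F^2/d$.

\begin{theorem}\label{thm:frontier}{\bf(Frontier between anonymity and risk)}
In model~\eqref{eq:lin}, let $(\log k)/d\to R\in(0,\ath\rho]$ and $(\log n)/d\to\nu\in(R,\infty)$. Put $\beta=\tanh(\ath\rho-R)$. Every sequence of curators satisfies
\[
\limsup\frac Ad\le\big[\nu-\ath\rho+\log(1+\beta)\big]_+,\qquad
\liminf\mathcal E\ge\Big(\frac{\beta(1-\rho)}{1-\beta}\Big)^2 .
\]
One sequence of hashing curators attains both bounds.
\end{theorem}

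So at each cluster size, one curator is optimal for both anonymity and risk. The only tradeoff lies in the choice of $m$. When $\nu>C_\infty$, crowds of size $ne^{-dC_\infty}$ are free, to exponential order. Raising the effective size to its ceiling $ne^{-dI_0}$ shrinks $B_L$ all the way to zero.

\medskip\noindent{\bf Anonymization as shrinkage.} The curator in Theorem~\ref{thm:frontier} gives $B_L=\big(\frac{\rho-\beta}{1-\beta}+o(1)\big){\rm Id}$. This is a soft-thresholding of the true coefficient, and it is a precise form of the regularization effect observed in~\cite{JM23}. The threshold $\beta$ is exactly the correlation that remains available to the attacker inside a cluster.

\begin{remark}\label{rem:one}
A curator has to use both parts of the record. In model~\eqref{eq:lin} with $m\to\infty$, a curator that sees only $X$, or only $W$, has ${\rm tr}(B_L)/d\le\rho(1-e^{-2R})+o(1)$. It is not fully anonymous at any finite $R$. This applies, for example, to $k$-means with equal cluster sizes on either part.
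\end{remark}

\section{Overview of proof techniques}\label{sec:overview}
The main difficulty is the upper bound in Theorem~\ref{thm:general}. An arbitrary curator comes with no auxiliary variable, and the members of its clusters can be strongly dependent. We let the attacker build $U$ from the sensitive records of $t$ members of the target's cluster. Conditioning on a random sample reduces pairwise dependence; this is the pinning argument of~\cite{Mon08,RT12}. Here the attacker faces $m$ false candidates, so the remaining dependence must be nearly as small as $1/m$, which calls for $t$ close to $m$. On the other hand, $U$ must not carry much more than $\log k$ nats about another member. Both requirements can be met with $t\le m/\log^2n$.

The hashing curators use soft covering and a likelihood encoder~\cite{Wyn75,Cuf13}. In the Gaussian case, the positive part in~\eqref{eq:Phi} requires a bound in probability, which we get from hypercontractivity. The use of such inequalities for strong converses follows~\cite{LCCV20}.

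For fixed $m$, we assemble clusters by a weighted random greedy packing and follow it with Spencer's branching process method~\cite{Spe95}. It is not enough that each cluster has nearly the right law, since the other clusters could betray its matching. We therefore compare the entire process with an ideal one that leaks nothing, and show that their relative entropy is $o(n)$.

\appendix
\section{Proofs of the theorems and supporting lemmas}
Giving the attacker extra information can only decrease $A$ and increase $\delta$. Also, every auxiliary variable has $\E e^{-\jmath}\le1$, and hence $\E(-\jmath)_+\le1$. We use both facts freely. From now on, $Z_a=(X_a,W_a)$, $a\in[m]$, denotes the members of the first cluster. They are exchangeable, and each has law $P$.

\subsection{Proof of Lemma~\ref{lem:iid}}
Given $\sigma$, the law of $V$ has relative entropy $sI$ with respect to the product of its $2s$ marginals. That product does not depend on $\sigma$, so $I(\sigma;V)\le sI$. By subadditivity and symmetry,
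\[
sH(\sigma(1)\mid V)\ge\log s!-sI\ge s(\log s-1-I).
\]
For the second bound we use the permanent inequality of~\cite{CLL06}: for nonnegative functions $f_a$ on $[s]$,
\[
\E\prod_af_a(\sigma(a))\le\prod_a\Big(\frac1s\sum_bf_a(b)^2\Big)^{1/2}.
\]
Let $q$ be a law on permutations with marginals $q_a$, and take $f_a=\sqrt{sq_a}$. The variational formula for relative entropy gives $\sum_a\KL(q_a\|{\rm Unif})\le2\,\KL(q\|{\rm Unif})$. Applied to the posterior, this yields $sI(\sigma(1);V)\le2I(\sigma;V)\le2sI$. \qed

\subsection{Two lemmas on curators}
\begin{lemma}\label{lem:any}
For every curator and every $s\le m$, we have $\Law(Z_1,\dots,Z_s)\le(ek)^sP^{\otimes s}$. For $s=m$ the factor may be replaced by $n^{m-1}$. For $t<m$,
\begin{equation}\label{eq:ct}
c_t:=I(Z_m;Z_1,\dots,Z_t)\le\frac m{m-t}\log(ek).
\end{equation}
\end{lemma}
\begin{proof}
Given the data and the partition, an ordered tuple of $s$ distinct users occupies the first $s$ positions with probability at most $(m-s)!/(k\,m!)$. Summing over tuples gives the factor $\binom ns/\big(k\binom ms\big)\le(ek)^s$. For $s=m$ this factor equals $\binom{n-1}{m-1}$. Finally, $c_t$ is nondecreasing, and by exchangeability $\sum_{t=0}^{m-1}c_t=\KL(\Law(Z_1,\dots,Z_m)\|P^{\otimes m})\le m\log(ek)$.
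\end{proof}

\begin{lemma}\label{lem:hash}
Let $U$ be an auxiliary variable and $\eta\in(0,1)$. Let $E_1,\dots,E_T$ be disjoint sets of pairs $(z,u)$ such that $\imath\le r_t$ and $\jmath\le g_t$ on $E_t$, where $g_t\ge0$. Let $M_t\ge e^{r_t}/\eta^2$ be integers. Then some hashing curator has
\begin{equation}\label{eq:hash}
A\ge\sum_t\prob(E_t)\big[\log\min(m,n/M_t)-g_t\big]_+-\eta\log m-2\log(1+T)-3 .
\end{equation}
If $T=1$, put $\epsilon=\prob(E_1^c)+\eta$. Then the same curator satisfies the following.
\begin{itemize}
\item[(i)] $\Law(Z_1,Z_2)$ is within total variation $3\epsilon+M_1/k$ of $\E[P_{Z|U}^{\otimes2}]$.
\item[(ii)] If $g_1=0$, then $\delta\le\epsilon+\sqrt\epsilon+M_1/k$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Labels.} For each $t$ create $M_t$ labels. For each label $c$, of type $t=t(c)$, draw an independent codeword $u_c\sim P_U$ and set
\[
\phi_c(z)=\frac1{M_t}\,e^{\imath(z,u_c)}\,\mathbf 1\{(z,u_c)\in E_t\},\qquad \Sigma(z)=\sum_c\phi_c(z).
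\]
A record $z$ receives label $c$ with probability $\phi_c(z)/\max(1,\Sigma(z))$, and otherwise a spare label $*$. Over the choice of codebook, $\Sigma(z)$ has mean at most $1$ and variance at most $\eta^2$. So the mass $\int(\Sigma-1)_+dP$ lost in the normalization has mean at most $\eta$. Before normalization, the labels of type $t$ have expected mass $\prob(E_t)$.

Fix the codebook and reveal it. Let $p_c$ be the probability of label $c$, let $\mu_c$ be the law of $Z$ given that label, and let $I_c$ be the mutual information of $\mu_c$. For $c\ne*$ of type $t$,
\begin{equation}\label{eq:dom}
M_tp_c\,\mu_c\le P_{Z|U=u_c},\qquad
M_tp_c\,\mu_c\le e^{g_t}P_{X|U=u_c}\otimes P_{W|U=u_c}.
\end{equation}
Thus $\lambda_c:=-\log(M_tp_c)$ is nonnegative and $I_c\le g_t+\lambda_c$. Jensen's inequality gives $\sum_{c\ne*}p_c\lambda_c\le\log(1+T)$.

{\bf Anonymity.} Sort by label, breaking ties by user index, and cut into blocks. Call a nonempty intersection of a label class with a cluster a \emph{cell}. Reveal all labels, the owner of each $W$, and the cell of each $\tX$. The cells are then independent instances of Lemma~\ref{lem:iid}. A user with label $c$ in a cell of size $s$ has entropy at least $\log s-1-I_c$.

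A class of size $N$ has at most $N/m+2$ cells. By convexity, the average of $\log s$ over its users is at least $-\log(1/m+2/N)$. Given that a fixed user has label $c$, we have $N\sim1+{\rm Bin}(n-1,p_c)$, so $\E[1/N]\le1/(np_c)$. Another use of Jensen's inequality gives
\begin{align*}
A&\ge\sum_{c\ne*}p_c\big[\log\min(m,np_c)-I_c\big]_+-3\\
&\ge\sum_{c\ne*}p_c\Big(\big[\log\min(m,n/M_{t(c)})-g_{t(c)}\big]_+-2\lambda_c\Big)-3 .
\end{align*}
Averaging over the codebook proves~\eqref{eq:hash}.

{\bf The case $T=1$.} Write $M=M_1$. We have $p_*=\sum_{c\ne*}(1/M-p_c)$ and $\E p_*\le\epsilon$. At most $M$ clusters contain more than one label.

For (i), $\Law(Z_1,Z_2)$ is therefore within $M/k$ of $\sum_cp_c\mu_c^{\otimes2}$. By~\eqref{eq:dom}, $\TV(\mu_c,P_{Z|U=u_c})\le1-Mp_c$, so replacing each $\mu_c$, $c\neq *$, by $P_{Z|U=u_c}$ costs at most $2p_*$. Replacing the label distribution by the uniform one on $M$ labels costs $p_*$. Now average over the codebook.

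For (ii), note that $\sum_{c\ne*}p_cI_c\le\sum_{c\ne*}p_c(1/(Mp_c)-1)=p_*$. By Lemma~\ref{lem:iid} and Pinsker's inequality, a cluster with the single label $c$ has advantage at most $\sqrt{I_c}$. Hence $\delta\le\E[p_*+\sqrt{p_*}]+M/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
Write $L=\log n$. Both $A^*$ and $\Phi$ lie in $[0,L+1]$, so we may assume that $n$ is large.

\medskip\noindent{\bf Lower bound.} Fix $U$. Apply Lemma~\ref{lem:hash} with $\eta=1/L$ to the sets
\[
E_{r,g}=\{\lceil\imath_+\rceil=r,\ \lceil\jmath_+\rceil=g\},\qquad 0\le r,g\le\lceil L\rceil,
\]
with $M_{r,g}=\lceil e^rL^2\rceil$. On $E_{r,g}$,
\[
\log\min(m,n/M_{r,g})-g\ge\log m-(\imath-\log k)_+-\jmath_+-O(\log L).
\]
Outside these sets, $\log m-(\imath-\log k)_+-\jmath_+\le0$. Replacing $\jmath_+$ by $\jmath$ costs at most $1$ in expectation. So $A$ is at least the expectation in~\eqref{eq:Phi} minus $O(\log L)$.

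\medskip\noindent{\bf Upper bound.} Fix any curator. If $m<L^3$, then $A\le3\log L$ and we are done. Assume $m\ge L^3$.

\smallskip\noindent\emph{Step 1: choice of $U$.} Let $\tau=\lfloor m/L^2\rfloor$. By the chain rule and~\eqref{eq:ct},
\[
\sum_{t=0}^{\tau-1}I(W_m;X_{t+1}\mid X_1,\dots,X_t)\le c_\tau\le4L .
\]
So for some $t<\tau$, the variable $U=(X_1,\dots,X_t)$ satisfies
\begin{equation}\label{eq:pin}
I(W_m;X_{t+1}\mid U)\le8L^3/m .
\end{equation}
We regard $U$ as an auxiliary variable for $Z_m$, with densities $\imath(z,u)$ and $\jmath(x,w,u)$.

\smallskip\noindent\emph{Step 2: few false candidates score well.} Given $U$, the variables $X_{t+1}$ and $X_m$ have the same law. Under $P_UP_{X|U}P_{W|U}$, the event $\{\jmath\ge h\}$ has probability at most $e^{-h}$. For any laws $\mu,\mu'$ and any event $E$, the variational formula applied to $\mathbf 1_E$ gives $\mu(E)\le\KL(\mu\|\mu')+2\mu'(E)$. By~\eqref{eq:pin},
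\begin{equation}\label{eq:false}
\prob\big(\jmath(X_{t+1},W_m,U)\ge h\big)\le2e^{-h}+8L^3/m .
\end{equation}

\smallskip\noindent\emph{Step 3: the attack.} By symmetry $A=H(b^*\mid V)$, where $b^*=\pi_1(m)$. From the shuffled list of the first cluster, the attacker forms $\widetilde U=(\tX_1,\dots,\tX_t)$ and the candidate sets
\[
\mathcal L_0=[m],\qquad
\mathcal L_h=\{b>t:\ \jmath(\tX_b,W_m,\widetilde U)\ge h\},\quad1\le h\le\lceil\log m\rceil .
\]
Let $h^*$ be the largest $h$ with $b^*\in\mathcal L_h$. The sets are functions of $V$, so
\[
A\le\log(L+2)+\E\log|\mathcal L_{h^*}| .
\]
The event $b^*\le t$ contributes at most $(t/m)L\le1$ to the expectation.

Condition on $b^*>t$. By exchangeability, $\widetilde U$, the target's record and the other candidates then have the joint law of $U$, $Z_m$ and $X_{t+1},\dots,X_{m-1}$. By~\eqref{eq:false}, $\E|\mathcal L_h|\le\ell_h:=2me^{-h}+9L^3$ for every $h$. Therefore
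\[
\E\log|\mathcal L_{h^*}|\le\E\log\ell_{h^*}+\log\E\sum_h\frac{|\mathcal L_h|}{\ell_h}\le\E\log\ell_{h^*}+\log(L+2).
\]
Since $h^*\ge\min(\jmath-1,\log m)$, we conclude that
\begin{equation}\label{eq:attack}
A\le\E[\log m-\jmath]_++O(\log L).
\end{equation}

\smallskip\noindent\emph{Step 4: $U$ respects the budget.} Let $B_u=\{z:\imath(z,u)>\log(kL)\}$, so that $P(B_u)\le1/(kL)$. Put $q=\prob(Z_m\in B_U)$ and $r=\lceil m/L\rceil$. Let $N$ count the indices $a>t$ with $Z_a\in B_U$. Exchangeability and Jensen's inequality give
\[
\prob(Z_{t+1},\dots,Z_{t+r}\in B_U)=\frac{\E\binom Nr}{\binom{m-t}r}
\ge\E\Big(\frac{N-r}{m-t}\Big)_+^r\ge\Big(q-\frac r{m-t}\Big)_+^r .
\]
By Lemma~\ref{lem:any}, the left side is at most $(ek)^{t+r}(kL)^{-r}$. Since $t/r\le1/L$,
\[
q\le\frac r{m-t}+\frac{e\,(ek)^{t/r}}L=O(1/L).
\]
Splitting according to whether $Z_m\in B_U$, we get
\[
\E[\log m-\jmath]_+\le\E\big[\log m-(\imath-\log k)_+-\jmath\big]_++\log L+qL+1\le\Phi+O(\log L).
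\]
Together with~\eqref{eq:attack}, this completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}
By Theorem~\ref{thm:general} it suffices to evaluate $\Phi$. We work in canonical coordinates $(x_i,w_i)$, with unit variances and correlations $\rho_i$. Define a centered Gaussian law $P'$ as follows. If $\rho_i>\beta$, the pair $(x_i,w_i)$ has variances $v_i=(1-\rho_i)/(1-\beta)$ and correlation $\beta$. All other coordinates are as under $P$.

\medskip\noindent{\bf Lower bound.} Start from $Z'\sim P'$. For each $i$ with $\rho_i>\beta$, add the same independent variable $U_i\sim{\sf N}(0,1-v_i)$ to both coordinates of pair $i$. The result $Z$ has law $P$, and
\[
\E\imath=\sum_i(\ath\rho_i-\ath\beta)_+\le\log k,\qquad\E\jmath=\gamma .
\]
The variance of a Gaussian information density is the sum of the squared canonical correlations, which is at most twice its mean. Hence $\E(\imath-\log k)_+\le\sqrt{2\log k}$. Jensen's inequality gives $\Phi\ge(\log m-\gamma)_+-\sqrt{2\log k}$.

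\medskip\noindent{\bf Upper bound.} If $\beta=0$, then $\gamma=0$ and $\Phi\le\log m+1$. Otherwise the first relation in~\eqref{eq:water} is an equality. All canonical correlations of $P'$ are at most $\beta$. For such a law, Gaussian hypercontractivity~\cite{Nel73} states that
\[
\E_{P'}\big[(F(X)G(W))^{1/(1+\beta)}\big]\le1
\quad\text{whenever }F,G\ge0\text{ and }\E_{P'}F=\E_{P'}G=1 .
\]
Let $U$ be any auxiliary variable, and write $p$ and $p'$ for Lebesgue densities. Take $F=p(x|u)/p'(x)$ and $G=p(w|u)/p'(w)$. Changing measure from $P'$ to $P_{Z|U=u}$ and averaging over $u$, we obtain
\begin{equation}\label{eq:hyper}
\E\exp\Big(\frac{\psi(Z)-\jmath-\beta\imath}{1+\beta}\Big)\le1,\qquad
\psi(z):=\log\frac{p'(z)}{p'(x)p'(w)}+\beta\log\frac{p'(z)}{p(z)} .
\end{equation}

Under $P$, the variables $\xi_i=(x_i+w_i)/\sqrt{2(1+\rho_i)}$ and $\zeta_i=(x_i-w_i)/\sqrt{2(1-\rho_i)}$ are independent standard normals. A pair with $\rho_i\le\beta$ contributes $-\frac12\log(1-\rho_i^2)+\frac{\rho_i}2(\xi_i^2-\zeta_i^2)$ to $\psi$. Using $v_i(1-\beta)=1-\rho_i$, a pair with $\rho_i>\beta$ contributes
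\[
-\tfrac12\log(1-\beta^2)+\beta(\ath\rho_i-\ath\beta)+\tfrac\beta2(\xi_i^2-\zeta_i^2).
\]
Thus $\psi(Z)=\gamma+\beta\log k-N$, where $N$ is centered with variance $\sum_i\min(\rho_i,\beta)^2\le2\gamma$.

By~\eqref{eq:hyper}, $\E(\psi-\jmath-\beta\imath)_+\le2$. Since $(\imath-\log k)_+\ge\beta(\imath-\log k)$, it follows that
\[
\Phi\le\E[\log m-\gamma+N]_++2 .
\]
If $\gamma\le2\log n$, the expectation is at most $(\log m-\gamma)_++2\sqrt{\log n}$. Otherwise it is at most $\E[N-\gamma/2]_+\le\E N^2/(2\gamma)\le1$. \qed

\subsection{Proof of Proposition~\ref{pro:gen}}
We have
\[
\E[\widehat\Risk(f)\mid V]=\frac1n\sum_{\ell,a}\sum_b\prob(\pi_\ell(a)=b\mid V)\,f(\tX_{\ell b},W_{\ell a}),
\]
and $\Risk_L(f)$ is the same expression with weights $1/m$. Simultaneously for all $0\le f\le1$, the two differ by at most $\frac1n\sum_{\ell,a}\TV(\Law(\pi_\ell(a)\mid V),{\rm Unif})$, whose mean is $\delta$. Taking expectations gives $\Bias\le\delta$. The second claim follows from
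\[
\sup_f\big|\E[\widehat\Risk(f)\mid V]-\Risk(f)\big|\le\E\Big[\sup_f|\widehat\Risk(f)-\Risk(f)|\ \Big|\ V\Big].
\]
\qed

\subsection{Proof of Theorem~\ref{thm:threshold}}
For an exchangeable law of records with marginal $P_0$, let $D_s$ be the relative entropy of its first $s$ records with respect to $P_0^{\otimes s}$. We have $D_1=0$, and the increments $D_{s+1}-D_s=I(Z_{s+1};Z_1,\dots,Z_s)$ are nondecreasing. Hence
\begin{equation}\label{eq:mono}
D_s/(s-1)\quad\text{is nondecreasing in }s\ge2 .
\end{equation}

\subsubsection{Part (b) and the properties of $C_m$}
By Proposition~\ref{pro:gen}, it suffices to show that if $\Bias\to0$ along a subsequence, then $C_m\le R$.

Pick one of the $d$ coordinates uniformly, and consider its law in the first $s$ members of a cluster. Relative entropy is convex, and it is superadditive with respect to a product reference. So Lemma~\ref{lem:any} gives $D_s\le s\log(ek)/d$ for this law, and also $D_m\le(m-1)(\log n)/d$. These laws have fixed marginals and are therefore tight. Pass to a weak limit, diagonally in $s$ if $m\to\infty$. The entropy bounds persist by lower semicontinuity. By~\eqref{eq:bias}, in the limit \emph{every} pair $(X_a,W_b)$ has law $P_0$.

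\smallskip\noindent\emph{Fixed $m$.} The limit $Q$ has $D_m\le(m-1)R$. Let $P_0'$ be the product of the marginals of $P_0$. Any law $Q'$ whose pairs $(X_a,W_a)$ have law $P_0$ satisfies
\[
\KL(Q'\|P_0^{\otimes m})=\KL(Q'\|(P_0')^{\otimes m})-mI_0 .
\]
The right side is convex and is unchanged by permuting the $X$'s. Averaging $Q$ over these permutations gives a member of $\mathcal Q_m$ with $D_m\le(m-1)R$. So $C_m\le R$.

\smallskip\noindent\emph{Growing $m$.} The limit is an infinite exchangeable sequence with $D_s\le sR$ for all $s$. By de Finetti's theorem it is i.i.d.\ given its directing measure $U$, which is a function of $Z_2,Z_3,\dots$. Therefore $I(Z_1;U)\le\lim_s(D_{s+1}-D_s)\le R$. Now apply the identity
\[
I(X,W;U)+I(X;W)=I(X;U)+I(W;U)+I(X;W\mid U)
\]
to $(X_1,W_1)$ and to $(X_1,W_2)$. Both pairs have law $P_0$, and the second is conditionally independent given $U$. Hence $C_\infty\le I(X_1,W_2;U)\le I(Z_1;U)\le R$.

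\smallskip\noindent\emph{Properties of $C_m$.} Monotonicity follows from~\eqref{eq:mono}. Under any $Q\in\mathcal Q_2$ we have $D_2\ge I(X_1;W_2)=I_0$. If $X\perp W\mid U$, then $m$ conditionally independent copies of $Z$ have a law in $\mathcal Q_m$ whose increments are at most $I(Z;U)$. So $C_m\le C_\infty$. Finally, the argument for growing $m$, applied to near-minimizers in $\mathcal Q_m$, gives $C_\infty\le\lim_mC_m$.

\subsubsection{Part (a) for growing $m$}
Choose a single-coordinate variable that makes $X$ and $W$ conditionally independent and has information less than $R'$, where $R'<R''<R$. Let $U$ consist of $d$ independent copies, so that $\jmath=0$. Apply Lemma~\ref{lem:hash}(ii) with
\[
E_1=\{\imath\le R'd,\ \jmath\le0\},\qquad M_1=\lceil e^{R''d}\rceil,\qquad\eta=e^{-(R''-R')d/2}.
\]
The law of large numbers gives $\prob(E_1)\to1$, and $M_1/k\to0$. Hence $\delta\to0$.

\subsubsection{Part (a) for fixed $m$}
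Consider weights $\omega(S)\ge0$ on the $m$-subsets of $[n]$. The \emph{degree} of a vertex, and the \emph{codegree} of two distinct vertices, is the total weight of the sets containing them. In the \emph{greedy process}, each $S$ rings according to an independent Poisson process of rate $\omega(S)$. It is accepted if it is disjoint from all sets accepted earlier. Let $N_t$ be the number of vertices not covered at time $t$. The next lemma is a weighted form of the argument in~\cite{Spe95}.

\begin{lemma}\label{lem:greedy}
Suppose all degrees are at most $1$, the average degree tends to $1$, and the largest codegree tends to $0$. Then for each fixed $t$, in probability,
\[
N_t/n\to u(t):=(1+(m-1)t)^{-1/(m-1)}.
\]
\end{lemma}
\begin{proof}
Consider the rings in $[0,t]$. A chain is a sequence of distinct rings in which consecutive sets intersect. The status of a vertex is determined by the chains that start at it and have decreasing times. The expected number of these of length $r$ is at most $(mt)^r/r!$. So, up to an error that vanishes as $r\to\infty$ uniformly in $n$, the status is determined by the neighborhood of depth $r$.

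Fix $r$ and explore the neighborhoods of two independent uniform vertices. Their expected sizes are bounded. Counting chains from the other end shows that each exploration meets a given set $B$ with probability $O(|B|/n)$. So with probability $1-o(1)$, the explorations are disjoint and meet only vertices of degree $1-o(1)$. By the codegree assumption, with probability $1-o(1)$ no new ring contains two vertices already found.

The two neighborhoods therefore converge to independent Poisson hypertrees, in which each vertex has rings at rate one, each with $m-1$ new vertices. In this tree the root is uncovered at time $t$ exactly when none of its earlier rings finds all $m-1$ children uncovered within their own subtrees. The probability of this event solves $u(t)=\exp(-\int_0^tu^{m-1})$, that is, $u'=-u^m$ with $u(0)=1$. Thus the first two moments of $N_t/n$ converge to $u(t)$ and $u(t)^2$.
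\end{proof}

\noindent{\bf Weights.} Choose $Q\in\mathcal Q_m$ with $D_m<(m-1)R$. By~\eqref{eq:mono} there is $\epsilon>0$ with $D_s<(s-1-\epsilon)R$ for $2\le s\le m$. Let $\Lambda_s$ be the density of the first $s$ records of $Q^{\otimes d}$ with respect to $P^{\otimes s}$. Let $\Lambda'$ equal $\Lambda_m$ when every subtuple of each size $s\ge2$ has $\Lambda_s\le n^{s-1-\epsilon}$, and let it be zero otherwise. Since $(\log n)/d\to R$, the law of large numbers gives $\int\Lambda'dP^{\otimes m}\to1$.

Write $Z_S$ for the records of the users in $S$. Put $\omega_0=\binom{n-1}{m-1}^{-1}$, and start with the weights $\omega_0\Lambda'(Z_S)$. Given her own record, the degree of a user has mean at most $1$, and its unconditional mean tends to $1$. If $|S\cap S'|=s\ge2$, then
\[
\E[\Lambda'(Z_S)\Lambda'(Z_{S'})]\le\E[\Lambda'(Z_S)\Lambda_s(Z_{S\cap S'})]\le n^{s-1-\epsilon}.
\]
There are $O(n^{2m-s-1})$ such pairs with both sets containing a given user, and $\omega_0^2=O(n^{2-2m})$. So the conditional variance of her degree, and the sum of her squared codegrees, both have mean $O(n^{-\epsilon})$.

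Let $\eta=n^{-\epsilon/4}$. Call a user bad if her degree exceeds $1+\eta$ or one of her codegrees exceeds $\eta$. This has probability $O(n^{-\epsilon/2})$. Give weight zero to all sets containing a bad user, and divide the other weights by $1+\eta$. By Cauchy--Schwarz, the expected weight removed is $o(n)$. The resulting weights $\omega$ satisfy the hypotheses of Lemma~\ref{lem:greedy} in probability, and
\begin{equation}\label{eq:w}
\omega(S)\le\omega_0\Lambda_m(Z_S).
\end{equation}
The curator runs the greedy process until a fixed time $\tau$. The accepted sets become clusters, and the remaining users are grouped in order of index.

\medskip\noindent{\bf An ideal process.} The \emph{history} is the list of accepted sets with their times. Let $F(t)$ be the total weight of the sets whose vertices are all uncovered at time $t$. Given the data, the history has density $\prod_S\omega(S)\,e^{-\int_0^\tau F}$, where the product is over accepted sets.

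Define an ideal joint law as follows. First run the greedy process with all weights equal to $\omega_0$. Then draw the records independently, from $Q^{\otimes d}$ on each accepted set and from $P$ on each other user. Relative to $P^{\otimes n}$ on the data, the ideal density is
\[
\prod_S\omega_0\Lambda_m(Z_S)\,e^{-\int_0^\tau F_0},\qquad
F_0(t)=\omega_0\binom{N_t}m=\frac nm\Big(\frac{N_t}n\Big)^m+O(1).
\]
The quantity $\E\int_0^\tau F$ is the expected number of accepted sets, namely $(n-\E N_\tau)/m$. So~\eqref{eq:w}, Lemma~\ref{lem:greedy} and $u'=-u^m$ give
\begin{equation}\label{eq:kl}
\KL({\rm actual}\,\|\,{\rm ideal})\le\E\int_0^\tau(F_0-F)
=\frac nm\Big(\int_0^\tau u^m-(1-u(\tau))\Big)+o(n)=o(n).
\end{equation}

\medskip\noindent{\bf Leakage.} Give the attacker the history and the owner of each $W$. Under the ideal law, permuting the $X$'s of an accepted set does not change the distribution of the data. The shuffles of the accepted sets are therefore independent and uniform given everything the attacker sees. By the chain rule and~\eqref{eq:kl}, their actual posterior has expected relative entropy $o(n)$ from this uniform product law.

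Superadditivity over clusters, Pinsker's inequality and Cauchy--Schwarz now show that the accepted clusters contribute $o(1)$ to $\delta$. The other clusters contribute at most $\E N_\tau/n$. So $\delta\le u(\tau)+o(1)$, and letting $\tau\to\infty$ slowly gives $\delta\to0$. In both cases of part (a), $\Bias\to0$ by Proposition~\ref{pro:gen}. \qed

\subsection{Derivation of Example~\ref{ex:gauss}}
For $Q\in\mathcal Q_m$ we have $\KL(Q\|P_0^{\otimes m})=m\,h(P_0)-h(Q)$, where $h$ is differential entropy. The Gaussian law with the same covariance as $Q$ is also in $\mathcal Q_m$, and its entropy is at least as large. By concavity of $\log\det$, we may assume that the averages $\bar X$ and $\bar W$ have a common variance $s$. Their covariance is $\rho$. The remaining $2(m-1)$ orthonormal contrasts are uncorrelated with each other and with the averages, and each has variance $m(1-s)/(m-1)$. This gives the displayed expression as a function of $s\in(\rho,1)$. It is minimized where $ms^2-s-(m-1)\rho^2=0$, and the minimum tends to $\ath\rho$ as $m\to\infty$.

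\subsection{Proof of Theorem~\ref{thm:frontier} and Remark~\ref{rem:one}}
{\bf The two bounds.} The bound on $A$ is Theorem~\ref{thm:gauss}, because
\[
\nu-R+\tfrac12\log(1-\beta^2)=\nu-\ath\rho+\log(1+\beta).
\]
For the risk, let $\xi_a\sim{\sf N}(0,{\rm Id}_d)$ be a fixed linear function of $Z_a$, and put $\vartheta=\E\langle\xi_1,\xi_2\rangle/d$. Take $t=\lfloor\sqrt m\rfloor$. The Gaussian rate-distortion bound and~\eqref{eq:ct} give
\[
(1-\vartheta)\Big(1+\frac1t\Big)=\frac1d\,\E\Big\|\xi_m-\frac1t\sum_{a\le t}\xi_a\Big\|^2\ge e^{-2c_t/d}\ge e^{-2R}-o(1).
\]
Hence the cluster average satisfies
\begin{equation}\label{eq:avg}
\E\|\bar\xi\|^2/d\le1-e^{-2R}+o(1).
\end{equation}
The expected look-alike loss is minimized at $B_L=\E[\bar W\bar X^{\sf T}]$. Take $\xi=(X+W)/\sqrt{2(1+\rho)}$ and use $\langle\bar W,\bar X\rangle\le\|\bar X+\bar W\|^2/4$. This yields
\[
\frac{{\rm tr}(B_L)}d\le\frac{1+\rho}2\,(1-e^{-2R})+o(1)=\frac{\rho-\beta}{1-\beta}+o(1).
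\]
The bound on the risk follows from $\mathcal E\ge(\rho-{\rm tr}(B_L)/d)^2$.

\medskip\noindent{\bf Attainment.} Fix $\beta'\in(\beta,\rho)$, and let $U$ be the Gaussian auxiliary variable from the proof of Theorem~\ref{thm:gauss} at level $\beta'$. Choose
\[
\ath\rho-\ath\beta'<R'<R''<R,\qquad g>-\tfrac12\log(1-\beta'^2).
\]
Apply Lemma~\ref{lem:hash} with $E_1=\{\imath\le R'd,\ \jmath\le gd\}$, $M_1=\lceil e^{R''d}\rceil$ and $\eta=e^{-(R''-R')d/2}$. Since $\prob(E_1)\to1$, inequality~\eqref{eq:hash} gives $A/d\ge(\nu-R-g)_+-o(1)$.

With its random codebook, the construction is invariant under a simultaneous rotation of all vectors. So $B_L$ is a multiple of the identity. The variable $\langle W_1,X_2\rangle/d$ has second moment at most $3$ under any coupling of its Gaussian marginals. By Lemma~\ref{lem:hash}(i), the multiple therefore tends to ${\rm Var}(U_1)=(\rho-\beta')/(1-\beta')$. Letting $\beta'\downarrow\beta$ and $g\downarrow-\frac12\log(1-\beta^2)$ slowly attains both bounds.

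\medskip\noindent{\bf One-sided curators.} If the partition depends only on the $X$'s, it is independent of the noise in~\eqref{eq:lin}. So ${\rm tr}(B_L)=\rho\,\E\|\bar X\|^2$, and~\eqref{eq:avg} with $\xi=X$ gives the stated bound. The derivation of~\eqref{eq:avg} holds for every finite $R$. If $\delta\to0$, then Proposition~\ref{pro:gen}, equation~\eqref{eq:bias} and the second moment bound above would force ${\rm tr}(B_L)/d\to\rho$, a contradiction. The case of $W$ is symmetric. \qed

\end{document}
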